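# Linearly convergent extragradient subgradient methods for bilevel equilibrium problems with finite-dimensional degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a strongly monotone equilibrium problem over the solution set of a pseudomonotone Lipschitz-type equilibrium problem in a real Hilbert space. Yuying, Dinh, Kim and Plubtieng proved strong convergence of an extragradient subgradient method for this problem. We construct a method that uses the same extragradient steps and subgradients and converges strongly under weaker assumptions. It also converges R-linearly in the number of these steps in each of two cases. In the first, the lower-level solution set is finite-dimensional and a local Lipschitz error bound holds. In the second, the lower level is a variational inequality with finitely many linear constraints, whose operator is analytic near the solution and has a derivative there with closed range and finite-dimensional kernel. The space may be infinite-dimensional and the upper level nonsmooth. The method needs no information about the additional structure.

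**MSC:** 47J25; 65K15; 90C25; 90C33

**Keywords:** Bilevel equilibrium problems; Extragradient method; Rescaling; Strong convergence; Linear convergence

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subseteq H$ is nonempty, closed and convex, and $f,g:H\times H\to\mathbb R$ vanish on the diagonal. We write $\Omega$ for the set of points $p\in C$ that solve the equilibrium problem

$$g(p,y)\ge 0\quad\text{for all }y\in C. \tag{1}$$

The bilevel equilibrium problem asks for $x^*\in\Omega$ with

$$f(x^*,y)\ge0\quad\text{for all }y\in\Omega. \tag{2}$$

This model goes back to Chadli et al. [5]. It covers hierarchical variational inequalities and the selection of a Nash equilibrium.

Moudafi [14] obtained weak convergence of a proximal method for monotone data. In 2018, Yuying et al. [22, Theorem 3.1] proved strong convergence for strongly monotone $f$ and pseudomonotone Lipschitz-type $g$. Their iteration combines the extragradient step of Tran et al. [21] with a subgradient step for $f$ whose step sizes are vanishing and nonsummable. Related methods appear in [15, 20]. With such step sizes, the method of [22] cannot converge linearly unless $x^*$ already solves the upper-level problem on all of $H$ (Remark 4.6).

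Convergence rates have since been studied for monotone hierarchical variational inequalities by Samadi and Yousefian [18], Cortild et al. [6] and Boţ et al. [4]. The general rates in these works are polynomial. Faster rates are available under weak sharpness of order one [18], a property that fails even for the identity operator on $[-1,1]$.

Logarithmic dependence on the accuracy is classical for cutting-plane methods in $\mathbb R^d$; see Lüthi [13] and Nemirovski et al. [16]. Anagnostides et al. [1] obtained it for single-level problems under the Minty condition, using an extragradient step to produce strict cuts. These bounds grow with $d$. Gladin [11] recently gave a cutting-plane method that adapts to a low-dimensional subspace approximately containing the subgradients. In our setting the normals of the cuts need not be close to any finite-dimensional subspace.

In this paper we give one algorithm with the following properties.

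* It converges strongly under a subset of the hypotheses of [22, Theorem 3.1].
* If, in addition, $\dim\Omega<\infty$ and a Lipschitz error bound holds near $x^*$, it converges R-linearly. The bound on the asymptotic ratio is independent of $f$ and of $\dim H$ (Theorem 4.3).
* It also converges R-linearly for analytic variational inequalities of Fredholm type with finitely many linear constraints. No error bound is assumed in this case (Corollary 4.4).

To our knowledge, the two linear convergence statements are new. They rest on a rescaling method whose complexity depends on the dimension of an unknown subspace away from which the cuts are deep.

Several ingredients are borrowed. The contraction update adapts the multi-rank rescaling of Dadush et al. [7] and Hoberg and Rothvoss [12]. Stretching along an iterate occurs in Dunagan and Vempala [9]. Recovering a solution from weighted cuts is the idea of accuracy certificates [16]; see [8] for a conic version. What we add is a coupling of two discounted rescalings that removes the ambient dimension, and a localization that handles curved degeneracy.

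Our rates count extragradient steps and subgradient evaluations. The method also solves auxiliary finite-dimensional convex problems, which we assume are solved exactly. Their size grows with the accuracy, and the constants in our bounds are large.

## 2 Preliminaries

We denote weak convergence by $\rightharpoonup$ and the metric projection onto a closed convex set $D$ by $P_D$. We put

$$\partial_2f(x,x)=\{w\in H: f(x,y)\ge\langle w,y-x\rangle\ \ \forall y\in H\}.$$

Below, weak upper semicontinuity is required only on bounded sets.

**Condition A**

* (A1) $f(x,\cdot)$ is convex, lower semicontinuous and subdifferentiable for each $x\in H$.
* (A2) $f(\cdot,y)$ is weakly upper semicontinuous for each $y\in H$.
* (A3) For some $\beta>0$, $f(x,y)+f(y,x)\le-\beta\|x-y\|^2$ on $H\times H$.

**Condition B**

* (B1) $g(x,\cdot)$ is convex, lower semicontinuous and subdifferentiable for each $x\in H$.
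* (B2) $g(\cdot,y)$ is weakly upper semicontinuous for each $y\in H$.
* (B3) $g(x,p)\le0$ whenever $x\in C$ and $p\in\Omega$.
* (B4) For some $L_1,L_2>0$ and all $x,y,z\in H$,
 $$g(x,y)+g(y,z)\ge g(x,z)-L_1\|x-y\|^2-L_2\|y-z\|^2.$$

We assume these conditions and $\Omega\neq\emptyset$ throughout. Then $\Omega$ is closed and convex [22, Lemma 2.2]. In [22] it is further assumed that $x\mapsto\partial_2f(x,x)$ is Lipschitz and bounded on bounded sets, and that $g$ is jointly weakly continuous. We do not need these assumptions.

Fix $0<\lambda<\min\{\frac1{2L_1},\frac1{2L_2}\}$ and let $c=\sqrt{1-2\lambda L_1}$. The *extragradient step* at $x\in H$ is

$$y=\operatorname*{argmin}_{u\in C}\Big\{\lambda g(x,u)+\tfrac12\|u-x\|^2\Big\},\qquad z=\operatorname*{argmin}_{u\in C}\Big\{\lambda g(y,u)+\tfrac12\|u-x\|^2\Big\}.$$

Set $r(x)=\|x-y\|$ and $d(x)=(x-z)/\|x-z\|$, with the convention $0/0=0$. The first lemma is a form of the standard extragradient estimate [21, 22].

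**Lemma 2.1.**

1. *$\langle d(x),x-p\rangle\ge c\,r(x)$ for all $x\in H$ and $p\in\Omega$.*
2. *If $u_n\rightharpoonup \bar u$ and $r(u_n)\to0$, then $\bar u\in\Omega$.*

*In particular, $\Omega=r^{-1}(0)$.*

*Proof.* For $u\in C$, the optimality conditions give

$$\lambda[g(x,z)-g(x,y)]\ge\langle x-y,z-y\rangle,\qquad \lambda[g(y,u)-g(y,z)]\ge\langle x-z,u-z\rangle.$$

Adding them and using (B4), we get

$$2\lambda g(y,u)\ge\|z-u\|^2-\|x-u\|^2+c^2r(x)^2+(1-2\lambda L_2)\|y-z\|^2. \tag{3}$$

For $u=p\in\Omega$ the left side is nonpositive, so

$$2\langle x-z,x-p\rangle\ge\|x-z\|^2+c^2r(x)^2\ge2c\,r(x)\|x-z\|.$$

The first inequality also shows that $z=x$ implies $r(x)=0$. This proves part 1.

Taking $u=y$ in (3) gives $\|z-y\|\le r(x)$, and hence $\|z-x\|\le2r(x)$. Let $y_n$ be the point $y$ associated with $u_n$. Then $y_n\rightharpoonup\bar u\in C$, and (3) gives $\liminf g(y_n,u)\ge0$ for every $u\in C$. Now (B2) proves part 2. ∎

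**Lemma 2.2.** *Problem (2) has a unique solution $x^*$, and there is $v\in\partial_2f(x^*,x^*)$ with $\langle v,p-x^*\rangle\ge0$ for all $p\in\Omega$. Moreover, there are $K_1,K_2>0$ such that*

$$1+\|w\|\le K_1\langle w,x-x^*\rangle+K_2\quad\text{for all }x\in H,\ w\in\partial_2f(x,x). \tag{4}$$

*Proof.* Take $p_0\in\Omega$ and $w_0\in\partial_2f(p_0,p_0)$. Let $B$ be a closed ball about $p_0$ of radius greater than $\|w_0\|/\beta$. Ky Fan's inequality [10], applied in the weak topology, gives $x^*\in\Omega\cap B$ with $f(x^*,\cdot)\ge0$ on $\Omega\cap B$. By (A3),

$$\beta\|x^*-p_0\|^2\le-f(p_0,x^*)\le\|w_0\|\|x^*-p_0\|.$$

Thus $x^*$ is interior to $B$, and convexity shows that it solves (2). Uniqueness follows from (A3). The vector $v$ comes from the optimality condition for the continuous convex function $f(x^*,\cdot)$ on $\Omega$.

For $w\in\partial_2f(x,x)$ and $w'\in\partial_2f(x',x')$, (A3) gives

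$$\langle w-w',x-x'\rangle\ge\beta\|x-x'\|^2. \tag{5}$$

A monotone operator with domain $H$ is locally bounded [2, Chapter 21]. So there are $t_0,K_0>0$ with $\|w'\|\le K_0$ whenever $\|x'-x^*\|\le t_0$. Taking $x'=x^*+t_0w/\|w\|$ in (5), we obtain

$$\langle w,x-x^*\rangle-t_0\|w\|\ge\beta\|x-x'\|^2-K_0\|x-x'\|\ge-K_0^2/(4\beta).$$

This proves (4). ∎

For $\tau>0$ define

$$\omega(\tau)=\sup\Big\{\langle v,x^*-x\rangle-\tfrac\beta2\|x-x^*\|^2:\ r(x)\le\tau\Big\}\ge0.$$

By (5),

$$\langle w,x-x^*\rangle\ge\tfrac\beta2\|x-x^*\|^2-\omega(\tau)\quad\text{if }r(x)\le\tau,\ w\in\partial_2f(x,x). \tag{6}$$

The next condition is used only for linear convergence.

**Condition R**

* (R1) There are $\kappa>0$ and $\theta\in(0,1]$ such that $\operatorname{dist}(x,\Omega)\le\kappa\, r(x)^\theta$ for $x$ near $x^*$.
* (R2) For every integer $J\ge1$ there are a finite-dimensional affine subspace $A_J$ and $\kappa_J>0$ such that, for $x$ near $x^*$,
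 $$\operatorname{dist}(x,A_J)\le\kappa_J\big(r(x)+\|x-x^*\|^J\big).$$

**Lemma 2.3.** *We have $\omega(\tau)\to0$ as $\tau\to0$. Under (R1), $\omega(\tau)=O(\tau^\theta)$.*

*Proof.* The supremum defining $\omega(\tau)$ may be restricted to

$$D_\tau=\{x: r(x)\le\tau,\ \tfrac\beta2\|x-x^*\|^2\le\langle v,x^*-x\rangle\}.$$

Let $t_n\to0$ and $u_n\in D_{t_n}$. Then $\{u_n\}$ is bounded, and its weak cluster points lie in $\Omega$. Hence $\limsup\langle v,x^*-u_n\rangle\le0$, and so $u_n\to x^*$. Thus the sets $D_\tau$ shrink to $x^*$ in norm. Both claims now follow from

$$\langle v,x^*-x\rangle\le\langle v,P_\Omega x-x\rangle\le\|v\|\operatorname{dist}(x,\Omega).\qquad∎$$

For a positive definite operator $S$, write $\|q\|_S=\langle Sq,q\rangle^{1/2}$. Let $u\otimes u=\langle u,\cdot\rangle u$. For a positive semidefinite operator $Z$ of finite rank, put $\Lambda(Z)=\ln\det(I+Z)$.

**Lemma 2.4.** *Let $Y,Z\succeq0$ have finite rank. Let $Q$ be an orthogonal projection with $\dim\ker Q\le k$ and $\operatorname{tr}(QZQ)\le t$. Then:*

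1. *The eigenvalues of $Z$ other than the $k$ largest have sum at most $t$. Hence $\Lambda(Z)\le k\ln(1+\|Z\|)+t$.*
2. *$\Lambda(\gamma Z)\ge\Lambda(Z)-(k+t)\ln(1/\gamma)$ for $0<\gamma\le1$.*
3. *$\Lambda(Z+Y)\ge\Lambda(Z)+\ln\big(1+\operatorname{tr}((I+Z)^{-1}Y)\big)$.*

*Proof.* The $k$ largest eigenvalues have sum at least $\operatorname{tr}((I-Q)Z(I-Q))$, which gives part 1. Part 2 follows from part 1 and the inequality $\ln\frac{1+s}{1+\gamma s}\le\min\{1,s\}\ln\frac1\gamma$ for $s\ge0$. For part 3, apply $\det(I+Y')\ge1+\operatorname{tr}Y'$ to $Y'=(I+Z)^{-1/2}Y(I+Z)^{-1/2}$. ∎

## 3 The two-sided rescaling method

Let $X$ be a real Hilbert space and let $0<\varepsilon\le1$. An *$\varepsilon$-oracle* answers each query $q\in X\setminus\{0\}$ with a vector $a(q)$ such that

$$\|a(q)\|\le1,\qquad h(q):=-\langle a(q),q\rangle\ge\varepsilon\|q\|.$$

The following algorithm looks for a convex combination of answers with norm at most $\varepsilon$. The operator $N$ stretches directions in which the cuts are shallow. The operator $G$ records directions in which the cone defined by the cuts is thin.

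**Algorithm 1**

*Initialization.* Given an integer $m\ge1$ and $q_0\ne0$, set

$$\delta=\frac1{16m},\quad \ell=\lceil1+\ln(1+\varepsilon^{-2})\rceil,\quad N=I,\quad G=0,\quad \mathcal A=\{a(q_0)\}.$$

*Step 1.* Stop if $\operatorname{dist}(0,\operatorname{conv}\mathcal A)\le\varepsilon$ or if $30m^2\ell$ rounds have been completed. Otherwise start a round with $S=N^{-1}+G$, $M=S^{-1}$, $\mathcal L=\emptyset$ and

$$\chi=\min_{w\in\operatorname{conv}\mathcal A}\|w\|_N,\qquad P=\{q:\langle a,q\rangle\ge\chi\ \ \forall a\in\mathcal A\}.$$

*Step 2.* If $P$ has no point with $\|q\|_S\le4$, go to Step 4. Otherwise let $q$ minimize $\|\cdot\|_S$ over $P$, and add $a=a(q)$ to $\mathcal A$.

*Step 3.* If $h(q)\le4\delta\|q\|_{N^{-1}}$, put $u=q/\|q\|_{N^{-1}}$, update

$$N\leftarrow I+(1-\delta)(N-I)+u\otimes u,\qquad G\leftarrow G/2,$$

and go to Step 1. This is an *expansion round*. Otherwise do the following and return to Step 2.

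* If $\|a\|_M\ge4$, add $e=a/\|a\|_M$ to $\mathcal L$ and intersect $P$ with $\{\langle e,\cdot\rangle\ge\delta/2\}$.
* If $\|a\|_M<4$, intersect $P$ with $\{\langle a,\cdot\rangle\ge0\}$.

*Step 4.* If $\min_{w\in\operatorname{conv}\mathcal A}\|w\|_N\le\chi/2$, go to Step 1. This is a *descent round*. Otherwise let $b$ minimize $\|\cdot\|_M$ over $\operatorname{conv}\mathcal L+\operatorname{cone}\mathcal A$, where cone denotes the convex conic hull. Write $b=\sum_i\gamma_ie_i+b'$, with $e_i\in\mathcal L$, convex weights $\gamma_i$ and $b'\in\operatorname{cone}\mathcal A$. Update

$$G\leftarrow(1-\delta)G+W,\qquad W=\sum_i\gamma_i\,e_i\otimes e_i,$$

and go to Step 1. This is a *contraction round*.

All computations take place in the span of $q_0$ and the answers received so far.

**Theorem 3.1.** *For every $\varepsilon$-oracle, Algorithm 1 is well defined and makes at most $2^{19}m^4\ell$ queries. Suppose that there is a linear subspace $E\subseteq X$ with $\dim E\le m$ such that*

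$$\operatorname{dist}(q,E)\le m\,h(q)\quad\text{at every query }q. \tag{7}$$

*Then the algorithm stops with $\operatorname{dist}(0,\operatorname{conv}\mathcal A)\le\varepsilon$.*

*Proof.* A superscript $+$ denotes an updated quantity. Note that $N\succeq I$ and $G\succeq0$ at all times. The cone $\mathcal K=\{q:\langle a,q\rangle\ge0\ \forall a\in\mathcal A\}$ only shrinks as the algorithm runs.

**Step 1: A round makes at most $2^{14}m^2$ queries.**

Let $w$ attain the minimum that defines $\chi$. Each $q\in P$ satisfies $\langle w,q\rangle\ge\chi=\|w\|_N>0$. Hence $\|q\|_S\ge\|q\|_{N^{-1}}\ge1$.

Let $q,q^+$ be consecutive queries in a round. If $\|a\|_M\ge4$, then $\langle e,q^+-q\rangle\ge\delta/2$ and $\|e\|_M=1$. If $\|a\|_M<4$, then $\langle a,q^+-q\rangle\ge h(q)>4\delta$. In both cases $\|q^+-q\|_S\ge\delta/2$.

Since $q$ has least norm in a convex set containing $q^+$,

$$\|q^+\|_S^2\ge\|q\|_S^2+\delta^2/4.$$

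These squared norms lie in $[1,16]$. So the round has at most $1+60/\delta^2\le2^{14}m^2$ queries.

**Step 2: Contractions are well defined, and at all times**

$$\langle Gq,q\rangle\le\|q\|_{N^{-1}}^2\quad\text{for all }q\in\mathcal K. \tag{8}$$

Inequality (8) holds initially. In an expansion, $u\otimes u\preceq N$, so

$$(1-\delta)N\preceq N^+\preceq2N. \tag{9}$$

Since $G^+=G/2$, inequality (8) is preserved.

Now consider a contraction. Let $w$ minimize $\|\cdot\|_N$ over the current $\operatorname{conv}\mathcal A$, and let $p=Nw/\|w\|_N$. Then $\|p\|_{N^{-1}}=1$ and $\langle a,p\rangle\ge\|w\|_N>\chi/2$ for all $a\in\mathcal A$. By (8), $\|p\|_S\le\sqrt2$.

There is no point $q$ satisfying

$$q\in\mathcal K,\qquad\|q\|_S\le1,\qquad\langle e,q\rangle\ge\delta/2\quad\forall e\in\mathcal L. \tag{10}$$

Indeed, $2p+q$ would be a point of $P$ with $S$-norm at most $2\sqrt2+1<4$. Taking $q=0$ shows that $\mathcal L\ne\emptyset$, so $b$ exists.

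If $\|b\|_M>\delta/2$, the optimality condition for $b$ shows that $q=Mb/\|b\|_M$ satisfies (10). Therefore $\|b\|_M\le\delta/2$.

For $q\in\mathcal K$ we have $0\le\langle e_i,q\rangle\le\|q\|_S$ and $\langle b',q\rangle\ge0$. Consequently

$$\langle Wq,q\rangle\le\|q\|_S\langle b,q\rangle\le\tfrac\delta2\|q\|_S^2\le\delta\|q\|_{N^{-1}}^2.$$

Thus $G^+$ satisfies (8). Steps 1 and 2 prove the first assertion of the theorem. From now on, assume (7).

**Step 3: There are at most $2m\ell$ expansions.**

Let $U=N-I$ and $Q=P_{E^\perp}$. In an expansion, (7) gives $\|Qu\|\le4m\delta=1/4$. The inequality $h(q)\ge\varepsilon\|q\|$ gives $\|u\|\le4\delta/\varepsilon$. Since $\delta m=1/16$ and $16\delta^2\le\delta$, induction yields

$$\operatorname{tr}(QUQ)\le m,\qquad\|U\|\le\varepsilon^{-2}. \tag{11}$$

By Lemma 2.4, $0\le\Lambda(U)\le m\ell$.

We have $\ln\frac1{1-\delta}\le\frac1{15m}$ and $\langle(I+(1-\delta)U)^{-1}u,u\rangle\ge1$. Parts 2 and 3 of Lemma 2.4 therefore give

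$$\Lambda(U^+)\ge\Lambda(U)-\tfrac2{15}+\ln2\ge\Lambda(U)+\tfrac12.$$

Other rounds leave $U$ unchanged, and the claim follows.

**Step 4: There are at most $25m^2\ell$ contractions.**

Each $e\in\mathcal L$ has $\|e\|\le1/4$. Hence $\operatorname{tr}W\le1/16$, and by induction $\operatorname{tr}G\le m$. Put

$$Z=N^{1/2}GN^{1/2},\qquad\Psi=\Lambda(Z)=\Lambda(G^{1/2}NG^{1/2}).$$

Since $I+Z=N^{1/2}SN^{1/2}$ and $S\preceq I+G$,

$$0\le\Psi\le\Lambda(U)+\operatorname{tr}G\le2m\ell.$$

By (11) and Lemma 2.4, at most $2m$ eigenvalues of $U$ exceed $1$. Let $Q'$ project onto the orthogonal complement of the corresponding eigenvectors. Then $\|N^{1/2}Q'\|^2\le2$, so $\operatorname{tr}(Q'ZQ')\le2m$. Hence

$$\Lambda(\gamma Z)\ge\Psi-4m\ln(1/\gamma)\quad\text{for }0<\gamma\le1. \tag{12}$$

In an expansion, (9) and (12) give $\Psi^+\ge\Lambda(\frac{1-\delta}2Z)\ge\Psi-4m$.

In a contraction, $Z^+=(1-\delta)Z+N^{1/2}WN^{1/2}$. Since $N^{1/2}(I+Z)^{-1}N^{1/2}=M$,

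$$\operatorname{tr}\big((I+(1-\delta)Z)^{-1}N^{1/2}WN^{1/2}\big)\ge\operatorname{tr}(MW)=1.$$

Thus $\Psi^+\ge\Psi-\frac4{15}+\ln2\ge\Psi+\frac25$.

Descent rounds leave $\Psi$ unchanged. So the number of contractions is at most $\frac52(2m\ell+4m\cdot2m\ell)\le25m^2\ell$.

**Step 5: The norm test succeeds.**

The quantity $\min_{\operatorname{conv}\mathcal A}\|\cdot\|_N$ is initially at most $1$. A descent round at least halves it, and a contraction does not increase it. By (9), an expansion multiplies it by at most $\sqrt2$.

As long as $\operatorname{dist}(0,\operatorname{conv}\mathcal A)>\varepsilon$, this quantity exceeds $\varepsilon$. The number of completed descent rounds is then at most $\log_2(1/\varepsilon)+m\ell\le2m\ell$. Hence the total number of completed rounds is at most $29m^2\ell$. The norm test must therefore succeed by the time $30m^2\ell$ rounds are completed. ∎

## 4 The extragradient subgradient method with rescaling

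We apply Algorithm 1 in $X=H\times\mathbb R$ with $q_0=(0,1)$. For a center $\bar x\in H$ and numbers $0<\eta\le\rho$, put

$$\sigma=\frac{c\eta}{2\rho}\le\frac12,\qquad\varepsilon=\frac\sigma{16}.$$

The oracle $\mathcal O(\bar x,\rho,\eta)$ answers $q=(\xi,t)\neq0$ with $a(q)=b/4$, where $b$ is defined as follows.

* (O1) If $\|\xi\|\ge3t$, let $b=(-\xi/\|\xi\|,\,2)$.

Otherwise, perform the extragradient step at $u=\bar x+\rho\xi/t$, and let

$$s=\min\Big\{\frac{c\max\{r(u),\eta\}}{2\rho},\frac12\Big\},\qquad b=\big(-e,\ \langle e,\xi/t\rangle-s\big),$$

where

* (O2) $e=d(u)$ if $r(u)>\eta$;
* (O3) $e=w/(1+\|w\|)$, for any $w\in\partial_2f(u,u)$, if $r(u)\le\eta$.

In every case $\|b\|\le4$. In case (O1), $h(q)=(\|\xi\|-2t)/4\ge\|q\|/16$. In the other two cases,

$$h(q)=ts/4,\qquad s\ge\sigma,\qquad\|q\|\le4t. \tag{13}$$

So this is an $\varepsilon$-oracle. One *call* uses at most one extragradient step and one subgradient of $f$, which is what one iteration of [22, Algorithm 1] uses.

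Fix $x_0\in H$. Consider a run of Algorithm 1 with this oracle, and let $I_1,I_2,I_3$ index the calls of types (O1), (O2), (O3). For $\tau\ge\eta$, a *$\tau$-certificate* consists of weights $\mu_i\ge0$ $(i\in I_2)$ and $\nu_i\ge0$ $(i\in I_3)$, with $\sum\nu_i=1$, such that the affine function

$$\varphi(p)=\sum_{i\in I_3}\nu_i\langle w_i,u_i-p\rangle+\sum_{i\in I_2}\mu_i\big(\langle d(u_i),u_i-p\rangle-c\,r(u_i)\big)$$

satisfies $\varphi(x_0)\le\tau$ and $\|\nabla\varphi\|\le\tau$. Finding such weights is a finite-dimensional convex feasibility problem and needs no further calls.

**Algorithm 2**

*Initialization.* Choose $x_0\in H$, put $\tau_j=2^{-2^j}$ for $j\ge0$, and set $j=0$.

*Step 1.* Go through the pairs $(m,D)$ of powers of two with $2\le D\le m$, in lexicographic order. For each pair, run Algorithm 1 with parameter $m$ and oracle $\mathcal O(x_j,\rho,\eta)$, where

$$\rho=D\tau_j^{1/D},\qquad\eta=\tau_j^D.$$

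Go to Step 2 as soon as a run admits a $\tau_{j+1}$-certificate.

*Step 2.* Set $x_{j+1}=\sum_{i\in I_3}\nu_iu_i$, increase $j$ by one, and return to Step 1.

To measure rates per call, we let $x^{[n]}$ denote the last iterate $x_j$ available after $n$ calls in total. Calls made in unsuccessful runs are included in this count.

**Lemma 4.1.** *For a $\tau$-certificate, the point $x=\sum_{I_3}\nu_iu_i$ satisfies*

$$\tfrac\beta2\|x-x^*\|^2\le(1+\|x_0-x^*\|)\tau+\omega(\tau).$$

*Proof.* We have $\varphi(x^*)\le(1+\|x_0-x^*\|)\tau$. By Lemma 2.1, the second sum in $\varphi(x^*)$ is nonnegative. Apply (6) to the first sum and use the convexity of the squared norm. ∎

**Lemma 4.2.** *There is $K\ge1$, depending only on the problem and on $x_0$, with the following property. Let $0<\tau\le1$ and suppose that*

$$\|\bar x-x^*\|\le\rho,\qquad K(\eta+\omega(\eta))(1+1/\rho)\le\tau. \tag{14}$$

*Suppose also that a finite-dimensional affine subspace $A$ and $\kappa'>0$ satisfy*

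$$\operatorname{dist}(u,A)\le\kappa'\max\{r(u),\eta\}\quad\text{whenever }\|u-\bar x\|\le3\rho. \tag{15}$$

*If $m\ge\max\{32,\ 1+\dim A,\ 8\kappa'/c\}$, then the run of Algorithm 1 with $\mathcal O(\bar x,\rho,\eta)$ admits a $\tau$-certificate.*

*Proof.* Take $K=\max\{K_1,\ 2(1+K_2)(2+\|x_0-x^*\|)\}$. Then (14) implies $\eta\le\tau$ and $K_1\eta\le1$.

**Step 1: Condition (7) holds.**

Let $E=\operatorname{span}\{(p-\bar x,\rho):p\in A\}$, so that $\dim E\le m$. In case (O1), $\operatorname{dist}(q,E)\le\|q\|\le16h(q)$.

In the other cases $q=(t/\rho)(u-\bar x,\rho)$. If $s=1/2$, then (13) gives $\|q\|\le32h(q)$. If $s<1/2$, then (15) gives

$$\operatorname{dist}(q,E)\le\frac{t\kappa'}\rho\max\{r(u),\eta\}=\frac{8\kappa'}c\,h(q).$$

By Theorem 3.1, there are convex weights $\gamma_i$ with

$$\Big\|\sum_i\gamma_ib_i\Big\|\le\sigma/4. \tag{16}$$

**Step 2: The calls of type (O1) have small relative weight.**

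Put $\hat x=((x^*-\bar x)/\rho,1)$. Then $\|\hat x\|\le\sqrt2$, so $\sum_i\gamma_i\langle b_i,\hat x\rangle\le\sigma/2$. For $i\in I_1$ we have $\langle b_i,\hat x\rangle\ge1$. For the other indices,

$$\langle b_i,\hat x\rangle=\langle e_i,u_i-x^*\rangle/\rho-s_i.$$

For $i\in I_2$, this is at least $s_i\ge\sigma$ by Lemma 2.1. For $i\in I_3$, we have $s_i=\sigma$.

Let $\alpha_l=\sum_{I_l}\gamma_i$ and $T=\sum_{I_3}\gamma_i\langle e_i,u_i-x^*\rangle$. We obtain $\alpha_1+\sigma\alpha_2+T/\rho-\sigma\alpha_3\le\sigma/2$. Since $\sigma\le1/2$ and $\alpha_1+\alpha_2+\alpha_3=1$,

$$\tfrac12(\alpha_1+\sigma)+T/\rho\le2\sigma\alpha_3. \tag{17}$$

In particular $\alpha_3>0$. Define

$$\Delta=\sum_{I_3}\frac{\gamma_i}{1+\|w_i\|},\qquad\nu_i=\frac{\gamma_i}{\Delta(1+\|w_i\|)},\qquad\mu_i=\frac{\gamma_i}\Delta,\qquad\Theta=\frac{\rho(\alpha_1+\sigma)}\Delta.$$

Let $\Gamma=T/\Delta=\sum_{I_3}\nu_i\langle w_i,u_i-x^*\rangle$. Multiplying (17) by $\rho/\Delta$ and using (4), we get

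$$\Theta/2+\Gamma\le\eta\sum_{I_3}\nu_i(1+\|w_i\|)\le\eta(K_1\Gamma+K_2).$$

By (6), $\Gamma\ge-\omega(\eta)$. Since $K_1\eta\le1$, it follows that

$$\Theta\le2(K_2\eta+\omega(\eta)). \tag{18}$$

**Step 3: These weights form a certificate.**

The first component of (16) gives

$$\|\nabla\varphi\|=\frac1\Delta\Big\|\sum_{I_2\cup I_3}\gamma_ie_i\Big\|\le\frac{\sigma/4+\alpha_1}\Delta\le\frac\Theta\rho.$$

Since $s_i\le c\,r(u_i)/\rho$ for $i\in I_2$,

$$\frac\Delta\rho\,\varphi(x^*)\le\sum_{I_2\cup I_3}\gamma_i\langle b_i,\hat x\rangle+\sigma\alpha_3\le\frac{3\sigma}2.$$

Hence $\varphi(x_0)\le2\Theta+\|x_0-x^*\|\Theta/\rho$. By (18) and (14), both $\varphi(x_0)$ and $\|\nabla\varphi\|$ are at most $\tau$. ∎

**Theorem 4.3.** *Assume Conditions A and B and $\Omega\ne\emptyset$.*

1. *Every iteration of Algorithm 2 ends after finitely many calls, and $x_j\to x^*$ strongly. For all $j\ge1$,*
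 $$\tfrac\beta2\|x_j-x^*\|^2\le(1+\|x_0-x^*\|)\tau_j+\omega(\tau_j). \tag{19}$$
2. *If Condition R holds, the convergence is R-linear in the number of calls:*
 $$\limsup_{n\to\infty}\|x^{[n]}-x^*\|^{1/n}<1.$$
3. *If $\dim\Omega=k<\infty$ and $\operatorname{dist}(x,\Omega)\le\kappa\,r(x)$ for $x$ near $x^*$, then*
 $$\limsup_{n\to\infty}\|x^{[n]}-x^*\|^{1/n}\le\exp\Big(-\frac{a_0}{(1+k+\kappa/c)^5}\Big),$$
 *where $a_0>0$ is an absolute constant.*

*Proof.* **Step 1: The method is well defined and converges strongly.**

Fix $j$. As $D\to\infty$, we have $\rho\to\infty$ and $\eta\to0$. By Lemma 2.3, some $D$ satisfies (14) with $\bar x=x_j$ and $\tau=\tau_{j+1}$. For this $D$, (15) holds with $A=\{x_j\}$ and $\kappa'=3\rho/\eta$.

By Lemma 4.2, the pair $(m,D)$ succeeds once $m$ is large enough. So the iteration ends. Lemma 4.1 gives (19), and Lemma 2.3 gives $x_j\to x^*$.

**Step 2: Under Condition R, one fixed pair succeeds for all large $j$.**

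Let $D$ be the least power of two with $D\ge4/\theta$. By (19) and Lemma 2.3, $\|x_j-x^*\|=O(\tau_j^{\theta/2})$, whereas $\rho\ge\tau_j^{\theta/4}$. Moreover,

$$(\eta+\omega(\eta))(1+1/\rho)=O\big(\tau_j^{\theta D-1/D}\big)=O(\tau_j^3)=o(\tau_{j+1}).$$

Thus (14) holds for large $j$.

Take $J=D^2+1$. If $j$ is large and $\|u-x_j\|\le3\rho$, then $\|u-x^*\|\le4\rho$, and

$$\|u-x^*\|^J\le(4D)^J\tau_j^{D+1/D}\le\eta.$$

Since $\rho\to0$, (R2) gives (15) for large $j$, with $A=A_J$ and $\kappa'=2\kappa_J$. Let $\bar m$ be the least power of two with

$$\bar m\ge\max\{32,\ D,\ 1+\dim A_J,\ 16\kappa_J/c\}.$$

For all large $j$, iteration $j$ ends no later than at the pair $(\bar m,D)$.

**Step 3: Counting the calls.**

For any pair $(m,D')$ in iteration $j$, we have $1/\varepsilon\le32D'\tau_j^{-D'}/c$. Once $2^j\ge\ln(1/c)$, the number $\ell$ is therefore at most an absolute constant times $D'2^j$.

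Sum the bound of Theorem 3.1 over the powers of two $D'\le m\le\bar m$. For large $j$, iteration $j$ then uses at most $C_0\bar m^52^j$ calls, where $C_0$ is absolute. Hence there is $n_0$ such that every $x_j$ is available after $n_0+C_0\bar m^52^j$ calls.

If $j$ is the index of the last iterate available after $n$ calls, then $n<n_0+C_0\bar m^52^{j+1}$. Since $\|x_j-x^*\|=O(2^{-\theta2^{j-1}})$, we obtain

$$\limsup_{n\to\infty}\|x^{[n]}-x^*\|^{1/n}\le2^{-\theta/(4C_0\bar m^5)}.$$

This proves part 2.

Under the hypotheses of part 3, Condition R holds with $\theta=1$, $A_J=\operatorname{aff}\Omega$ and $\kappa_J=\kappa$. Then $D=4$ and $\bar m\le64(1+k+\kappa/c)$, which proves part 3. ∎

The next result assumes no error bound. Its proof combines Lyapunov–Schmidt reduction with the Łojasiewicz inequality, an approach due to Simon [19].

**Corollary 4.4.** *Assume Conditions A and B and $\Omega\neq\emptyset$. Let $C$ be $H$ or an intersection of finitely many closed half-spaces, and let $g(x,y)=\langle Fx,y-x\rangle$. Suppose that $F$ is real analytic near $x^*$, and that $F'(x^*)$ has closed range and finite-dimensional kernel. Then $x^{[n]}\to x^*$ R-linearly.*

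*Proof.* We verify Condition R. Let $H_0$ be the span of the normals of the half-spaces, and let $\tilde F=P_{H_0^\perp}F$. Since $C=(C\cap H_0)+H_0^\perp$,

$$r(x)^2=\lambda^2\|\tilde Fx\|^2+\big\|P_{H_0}x-P_{C\cap H_0}P_{H_0}(x-\lambda Fx)\big\|^2. \tag{20}$$

In particular $\tilde Fx^*=0$. The operator $\tilde F'(x^*)$ is a finite-rank perturbation of $F'(x^*)$. So it has closed range $Y$ and finite-dimensional kernel $V$.

The map $\Phi(x)=(P_Y\tilde Fx,\ P_V(x-x^*))$ into $Y\times V$ has an invertible derivative at $x^*$. It therefore has an analytic, Lipschitz local inverse. Put $\psi(\zeta)=\Phi^{-1}(0,\zeta)$. For $x$ near $x^*$ and $\zeta=P_V(x-x^*)$, (20) gives

$$\|x-\psi(\zeta)\|=O(\|\tilde Fx\|)=O(r(x)). \tag{21}$$

The Taylor polynomial of $\psi$ of degree $J-1$ at $0$ has finitely many coefficients. Its values thus lie in a finite-dimensional affine subspace $A_J$. The remainder is $O(\|x-x^*\|^J)$, so (21) proves (R2).

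By (20), the function $\tilde r=r\circ\psi$ is a continuous semialgebraic function of finitely many real analytic functions of $\zeta$. It is therefore subanalytic on a small closed ball about $0$ in $V$, and $\tilde r(0)=0$. The Łojasiewicz inequality [3, Theorem 6.4] gives $\theta\in(0,1]$ such that, on this ball,

$$\operatorname{dist}(\zeta,\tilde r^{-1}(0))=O(\tilde r(\zeta)^\theta).$$

The map $\psi$ is Lipschitz and sends $\tilde r^{-1}(0)$ into $\Omega$. Also, $r$ is Lipschitz near $x^*$, so (21) gives $\tilde r(\zeta)=O(r(x))$. Hence $\operatorname{dist}(x,\Omega)=O(r(x)^\theta)$, which is (R1). ∎

**Remark 4.5.** For the nearest-solution problem $f(x,y)=\langle x-x_0,y-x\rangle$, part 3 of Theorem 4.3 extends to some infinite-dimensional sets $\Omega$. Suppose that $\Omega+V=\Omega$ for a closed subspace $V$. Lemma 2.1 forces $d(x)\perp V$, so all evaluated points lie in $x_0+V^\perp$. Inequality (15) is used only at these points, and their projections onto $\Omega$ also lie in $x_0+V^\perp$. Hence $k$ may be replaced by $\dim(\Omega\cap(x_0+V^\perp))$. For a suitable $V$, this is finite whenever $\Omega$ is the intersection of a closed affine subspace with finitely many closed half-spaces.

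**Remark 4.6.** The method of [22] has no comparable rate. Its update is

$$x_{n+1}=\eta_nx_n+(1-\eta_n)z_n-\alpha_n\mu w_n,$$

where $\sum\alpha_n=\infty$, $w_n\in\partial_2f(z_n,z_n)$ and $\|z_n-x^*\|\le\|x_n-x^*\|$. Hence

$$\alpha_n\mu\|w_n\|\le\|x_n-x^*\|+\|x_{n+1}-x^*\|.$$

Under the hypotheses of [22], $w_n\to v$. So $\sum\|x_n-x^*\|=\infty$ whenever $v\ne0$.

## 5 Examples

**Example 5.1.** In the test problem of [22], $C$ is a box in $\mathbb R^d$ and $g(x,y)=\langle Px+Qy,y-x\rangle$, with $Q$ and $P-Q$ symmetric positive semidefinite. The point $y$ of the extragradient step is a piecewise affine function of $x$. Robinson's theorem on polyhedral multifunctions [17] then gives a local Lipschitz error bound. So part 3 of Theorem 4.3 applies for every $f$ satisfying Condition A.

**Example 5.2.** Let $C=H=\mathbb R^2\times\ell^2$, and write $x=(s,t,u)$. Put $\gamma(s)=(2^{-i}\sin^is)_{i\ge1}$ and

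$$Fx=\Big(0,\ \frac{t^3}{1+t^2},\ u-\gamma(s)\sin^2t\Big),\qquad g(x,y)=\langle Fx,y-x\rangle.$$

The map $F$ is analytic and Lipschitz, and $F-I$ depends only on $(s,t)$. Hence (B1), (B2) and (B4) hold. The solution set is $\Omega=\mathbb R\times\{0\}\times\{0\}$. Since $\|\gamma(s)\|^2\le1/3$,

$$\langle Fx,x-p\rangle\ge\frac{t^4}{1+t^2}-\frac{\sin^4t}{12}\ge0\quad\text{for }p\in\Omega,$$

which is (B3).

At each point of $\Omega$, the derivative of $F$ is the projection onto $\ell^2$. Corollary 4.4 therefore gives R-linear convergence for every $f$ satisfying Condition A.

No Lipschitz error bound holds here, because $r(x)\le\lambda|t|^3$ on the surface $u=\gamma(s)\sin^2t$. Joint weak continuity also fails: if $e_n$ are the unit vectors of $\ell^2$, then $g((0,0,e_n),0)=-1$.

**Example 5.3.** The ratio in part 3 of Theorem 4.3 must tend to $1$ as $k\to\infty$. Let $C=H=\mathbb R^k$ and $g=0$. For $p\in[0,1]^k$, let

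$$f(x,y)=\langle x,y-x\rangle+k\|y-p\|_\infty-k\|x-p\|_\infty.$$

The hypotheses of part 3 hold, and $x^*=p$. Every $x$ has a subgradient of the form $x\pm ke_i$, where $e_i$ is a coordinate vector.

A deterministic method that sees $f$ only through these subgradients has at most $(2k)^n$ possible outputs after $n$ calls. The set of $p$ for which its error is at most $\gamma^n$ thus has measure at most $(2k)^n(2\gamma^n)^k$. This is summable in $n$ when $0<\gamma<(2k)^{-1/k}$. By the Borel–Cantelli lemma, for almost every $p$ the asymptotic ratio of the method is at least $\exp(-\ln(2k)/k)$.

## 6 Conclusions

Algorithm 2 converges strongly under Conditions A and B whenever $\Omega\neq\emptyset$. Under the local Condition R, it converges R-linearly in the number of extragradient steps and subgradients, in any real Hilbert space. Condition R covers finite-dimensional solution sets with a Lipschitz error bound, and the analytic problems of Corollary 4.4.

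In the first case, for fixed $\kappa/c$, the best decay exponent per call that a deterministic method can guarantee lies between a constant multiple of $k^{-5}$ and $\ln(2k)/k$. We have not closed this gap, and we do not know whether a linear rate is possible with bounded memory.
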